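# Teaching Sets for Nim

Claude

*Autonomous unpublished manuscript*

## Abstract

A teaching set is a set of opponents that, between them, defeat every imperfect strategy. Rosin and Belew built their account of competitive coevolution on such sets and used four-pile Nim as a test problem. We ask how large a teaching set for Nim must be.

For strategies stored as tables of moves, and starting positions with at most four piles and nim-sum zero, the answer is governed by one number $\lambda$. It is the largest value of $\min(a \text{ AND } b,\ c \text{ AND } d)$ over the three ways of pairing the piles. If $\lambda=0$, as always happens with three piles, there is a teaching set no larger than the number $G$ of positions. For $\lambda$ above a constant, the logarithm of the smallest size lies between $\Omega(\lambda)$ and $O(\lambda^{\log_2 3}+\lambda\log G)$, and both ends are attained. Four piles of $n$ stones need $2^{\Theta(n)}$ opponents. When $n+1$ is a power of two, this also holds for Rosin and Belew's own genome.

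We then show that drift removes the obstacle. For any fixed number of piles, a hill climber that sees only the wins and losses of mutated tables defeats any imperfect table, with high probability, after polynomially many games.

## 1 Introduction

In competitive coevolution, a strategy (the *host*) is judged by its results against a sample of opponents (the *parasites*). A flaw that no parasite exposes is invisible to selection. Rosin and Belew (1996b) therefore relate the required sample size to the size of a *teaching set*, which contains a conqueror for every imperfect host. They suggest that such sets are often small, and that coevolution should not be expected to succeed when they are not.

Their first test problem is Nim, with one gene for each position. Here a small teaching set seems almost certain to exist. An imperfect host makes a mistake at some position, so one parasite per position ought to be enough. The difficulty is that the parasite must get there. When the host has several winning moves, it can steer away from its own flaw unless the parasite approaches in just the right way.

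In this paper we find out how much this matters. Write $\wedge$ for bitwise AND, and define

$$\lambda(a,b,c,d)=\max\{\min(a\wedge b,\,c\wedge d),\ \min(a\wedge c,\,b\wedge d),\ \min(a\wedge d,\,b\wedge c)\}.$$

For table strategies and a start with nim-sum zero, one parasite per position is enough when $\lambda=0$. In general, the number of parasites is at least exponential in $\lambda$, and we give an upper bound in terms of $\lambda$ and the number of positions. Both bounds are attained, up to constant factors in the exponent (Theorem 6). The binary digits of the piles matter more than their sizes. If $n$ is a power of two, $(n,2n,4n,7n)$ has a teaching set of polynomial size, while $(n,n,n,n)$ needs $2^{\Theta(n)}$ parasites.

Rosin and Belew also observed that parasites could learn to beat a nearly perfect host once mutated copies of it were allowed to appear. We prove, for table strategies and an idealized model of mutation, that this effect can turn an exponential search into a polynomial one (Lemma 7 and Theorem 8).

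## 2 Motivation

### 2.1 Teaching Sets and Coevolution

Teaching sets come from learning theory (Goldman & Kearns, 1991). Rosin and Belew (1996a) showed that, given suitable search procedures, competition finds a perfect strategy in time polynomial in the size of a teaching set and the lengths of the genomes. De Jong and Pollack (2004) study the related problem of finding tests that reveal all the distinctions among a given set of learners.

Recent work on Nim and similar games concerns finding good strategies. Benford and Lehre (2024) bound the time a coevolutionary algorithm takes to discover an optimal strategy for an impartial game. Zhou and Riis (2022) stress the difference between an agent that wins from the start and one that plays well everywhere. Our question concerns recognizing the first kind of agent from the outcomes of its games. We know of no earlier nontrivial bound on teaching sets for Nim.

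### 2.2 Locks and Hills

Two older ideas are used below. The first is the *combination lock* of automata testing (Moore, 1956), a machine whose fault appears only after one secret input sequence. Locks are easily built in artificial games. The issue in Nim is that the host must choose among winning moves, and the opponent can often force a way around the lock. Our bounds measure how much of a lock survives this.

The second is that local improvement of a policy gives global improvement when every state is visited often enough (Kakade & Langford, 2002). We use it to analyze drift. Benford and Lehre's bound likewise depends on how easily perturbed strategies reach each position.

## 3 Methods

### 3.1 Strategies

A move in Nim lowers one pile, and the player who takes the last stone wins. A *P-position* is one whose piles have bitwise exclusive-or (*nim-sum*) zero. All others are *N-positions*. Every move from a P-position leads to an N-position, and every N-position has a move to a P-position (Bouton, 1901). From an N-position, we call such a move *winning* and any other move a *mistake*. Each pile offers at most one winning move, so an N-position with a pile of two or more stones always offers a mistake.

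A *table* specifies a legal move at each nonterminal position. An *evaluation function*, the genome used by Rosin and Belew, marks a set of positions. Its moves are examined pile by pile, and within a pile in increasing order of stones left. It plays the first move that reaches a marked position, or the very first move if none does. Every evaluation function defines a table.

Let the game start at a P-position $s$, with the host moving second. The host is *perfect* if it beats every opponent. Let $T(s)$ be the least number of tables needed so that every imperfect table loses to one of them. We write $S$ for the number of stones in $s$, and $G$ for the number of positions, the product of the pile sizes each increased by one. Logarithms are to base 2.

Nothing is lost by starting at a P-position. If the host moves first from an N-position $s$, and $q$ ranges over the results of its winning moves, then

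$$\max_q T(q)\le T(s)\le 1+\sum_q T(q).$$

The extra parasite punishes a mistaken opening.

### 3.2 Columns and Rounds

Until Section 4.5 there are four piles $a,b,c,d$, some possibly empty. *Column* $h$ of a position is the set of piles whose bit $h$ is 1. In a P-position every column has even size. The *level* of a move is the highest bit it changes. We use two consequences of Bouton's rule.

1. After a move of level $h$ from a P-position, there is exactly one winning reply in each other pile of column $h$, and no other. The reply flips the same bits as the move.
2. Suppose the nim-sum of an N-position $p$ has top bit $h$. A P-position with a move to $p$ agrees with $p$ above bit $h$, and that move is in a pile outside column $h$ of $p$. If this column has three piles, the P-position is unique.

A *round* is a move from a P-position followed by a winning reply. It is *forced* if its column has two piles, so that the reply is unique.

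### 3.3 Lines

A *line* is a sequence of rounds from $s$ followed by one more move:

$$s=q_0,\ p_1,\ q_1,\ \dots,\ q_{r-1},\ p_r .$$

A host *falls for* the line if it moves from $p_i$ to $q_i$ for each $i<r$ and makes a mistake at $p_r$. Every imperfect host falls for some line, obtained by following a lost game to the host's first mistake.

**Lemma 1** *For each line there is an evaluation function that defeats every table that falls for it. In particular, $T(s)\le 5^S$.*

**Proof:** Mark $p_1,\dots,p_r$ and all P-positions. From $q_{i-1}$ this parasite moves to some $p_j$ with $j\ge i$, and the host returns to the line or makes its mistake at $p_r$. After the mistake, only P-positions remain marked and reachable, so the parasite wins.

To count lines, write one symbol for each stone removed: the pile's name if the stone begins a move, and a fifth symbol otherwise. There are fewer than $5^S$ such words. □

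## 4 Analysis

Our upper bounds use Lemma 1, so their parasites are evaluation functions. Our lower bounds hold against all deterministic opponents, even those that remember the whole game.

### 4.1 A Combination Lock

Let $M=2^J-1$. A *key* is a sequence $M=y_0>y_1>\dots>y_r=0$, together with a choice of pile $c$ or $d$ for each step. Its $i$th *gate* is the N-position obtained from $(M,M,y_{i-1},y_{i-1})$ by lowering the chosen pile to $y_i$. The number of keys is

$$\sum_{r=1}^{M}\binom{M-1}{r-1}2^r=2\cdot 3^{M-1}.$$

**Lemma 2** *Let $M=2^J-1\ge3$. From $(M,M,M,M)$, there are $2\cdot3^{M-1}-2$ imperfect evaluation functions, no two of which lose to the same opponent.*

**Proof:** We first describe a table for each key. It makes a mistake at the last gate and a winning move at every other N-position. At the earlier gates it equalizes $c$ and $d$. At every other position $(M,M,u,v)$ with $u\ne v$, it makes the winning move in pile $a$. This move exists because $M$ has every relevant bit.

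An opponent can win only by reaching the last gate, so it must keep $a=b=M$. It therefore cannot move in $a$ or $b$, and any move in $c$ or $d$ must reach a gate. From $(M,M,y_{i-1},y_{i-1})$ only the $i$th gate is available. Thus the opponent wins only by playing the key exactly. Two different keys call for different moves after the same history, so no opponent defeats both hosts.

Now take a key with $r\ge2$, which excludes two keys. Mark the following P-positions:

- (i) all those with $a<M$ and $b<M$;
- (ii) $(M,M,y,y)$ for $1\le y\le M$;
- (iii) $(M\oplus u\oplus v,\,M,\,u,\,v)$ for $u\neq v$, unless $(M,M,u,v)$ is a gate of the key.

At a position $(M,M,u,v)$ that is not a gate, the move in pile $a$ is examined first and reaches a position of type (iii). At a gate other than the last, the only marked option equalizes $c$ and $d$. At the last gate nothing is marked, so the host empties pile $a$. This is a mistake because $y_{r-1}\ne M$.

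No other mistake occurs in play. Once $a<M$ or $b<M$, an N-position with exactly one of these piles equal to $M$ has a winning move in that pile, of type (i). If both are below $M$, every winning move is of type (i). Only P-positions are marked, so the host always makes a winning move. The argument given for tables now applies. □

### 4.2 Entering the Lock

From a general start, an opponent may be able to force its way into the middle of a lock. The next lemma builds an entrance that cannot be bypassed.

**Lemma 3** *If $s$ is a P-position with $\lambda\ge4$, then $T(s)\ge 3^{\lambda/4-2}$.*

**Proof:** Put $i=\lfloor\log\lambda\rfloor$ and $J=i-1$. Name the piles so that column $i$ contains $c,d$ and some column $j\ge i$ contains $a,b$. If column $i$ contains all four piles, take $j=i$ and choose the names so that $c$ and $d$ agree in bit $i-1$.

To *refill* a pile at bit $h$ means to clear that bit and set all lower bits to 1. This is a legal move whenever bit $h$ is 1. We define a level $g$ and three opening rounds.

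*First round.* If $c$ and $d$ agree in bit $i-1$, put $g=i-1$. The opponent refills $c$ at bit $i$, and the host replies in $d$. Otherwise put $g=i$, and exchange names within the pairs so that column $i-1$ is $\{a,c\}$. The opponent refills $c$ at bit $i-1$, and the host replies in $a$. In both cases, column $g$ now contains $c$ and $d$, and the lowest $J$ bits of $c$ are 1.

*Second round.* The opponent refills $a$ at bit $j$, and the host replies in $b$. Since $j>g$, column $g$ now contains $a$, and by parity it contains all four piles.

*Third round.* The opponent refills $b$ at bit $g$, and the host replies in $d$. Call the result $t$. Its column $g$ is $\{a,c\}$. The lowest $J$ bits are 1 in $a,b,c$, and hence also in $d$.

Call a P-position *safe* if either

- $c$ or $d$ differs from its value in $s$ above bit $i$, or
- $c$ and $d$ agree with each other in bits $g$ through $i$.

The start and the results of the first two rounds are safe, but $t$ is not.

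After any move from a safe position, the host has a winning reply that is safe. The first condition, once true, stays true. So assume the second, and let $h$ be the level of the move.

- If $h<g$, the round does not change the relevant bits.
- If $g\le h\le i$, the moved pile's partner (in the pairing $ab$, $cd$) also has bit $h$. Replying there preserves $c\oplus d$.
- If $h>i$, the round either leaves $c$ and $d$ alone or makes the first condition true.

Call a position *inside* if it differs from $t$ only in the lowest $J$ bits of $c$ and $d$. For each key, with $M=2^J-1$, define a host as follows. At inside positions it plays the table of Lemma 2 on the lowest $J$ bits. Its mistake is available because $a\ge2^g\ge 2$. At the three opening N-positions it replies as above. At every other N-position it makes a fixed winning move, safe if possible.

The nim-sum of an inside position is less than $2^J$. By fact 2 of Section 3.2, a P-position with a move to an inside position agrees with $t$ in all bits from $J$ up, and so is not safe. Therefore play remains safe until the third opening reply leads to $t$, and up to that point all these hosts behave alike. After $t$, a play that leaves the inside positions cannot return, since piles only decrease.

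Each host loses to an opponent that plays the opening and then its key. As in Lemma 2, no opponent defeats two of them. There are $2\cdot3^{M-1}$ keys, and $M+1>\lambda/4$. □

### 4.3 Shortcuts

**Lemma 4** *Let $s$ be a P-position. If $\lambda=0$, then $T(s)\le G$. If $\lambda\ge1$, then*

$$\log T(s)\le 30\,\lambda^{\log 3}+12\,\lambda\log G .$$

**Proof:** Let $J$ be least with $2^J>\lambda$, and call bits $J$ and above *high*. By the definition of $\lambda$, the nonempty high columns of $s$ are pairs, and any two of them intersect.

Fix an imperfect host. Among the lines it falls for, choose one whose last position $p$ has the most stones, and let $t$ be its last P-position. If rounds from $s$ lead this host to an N-position with more stones than $p$, it makes no mistake there. We may therefore reroute the line to $t$ using forced rounds, and the host will follow. We count the lines that result.

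Suppose $s$ and $t$ differ in a high bit, and let $h$ be the highest such bit. An even number of piles differ there, and all have a 1 in $s$. They thus form column $h$, and we name them $a,b$. Then $c\wedge d$ has no high bit in $s$. If $s$ and $t$ have the same high bits, name the piles arbitrarily.

*Case 1: $c$ or $d$ differs between $s$ and $t$ in a high bit.* Let $h_c\ge h_d$ be the highest bits in which they differ, with $h_d=-1$ if $d$ is unchanged. Column $h_c$ of $s$ is a pair that contains $c$ and meets $\{a,b\}$. It does not contain $d$, so $h_d<h_c<h$.

Lower $d$ to its value in $t$, if necessary. Whichever winning reply the host makes, no bit above $h_d$ changes. Next lower $c$ to its value in $t$, which forces a reply in $a$ or $b$. Finally lower $a$ to its value in $t$, which forces a reply in $b$. The result is a P-position agreeing with $t$ in three piles, so it is $t$.

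This line is determined by $t$, $p$ and the host's first reply. There are at most $3G^2$ such lines.

*Case 2: the high bits of $c$ and $d$ never change along the line.* Call a round *outer* if it changes $c$ or $d$. There are at most $2^{J+1}-2$ outer rounds, and we keep them all. They cut the remaining rounds into segments in which only $a$ and $b$ change.

We put each segment into a normal form. Let $e$ be the highest bit in which its endpoints differ. At its beginning, column $e$ contains $a$ and $b$.

- If the column is $\{a,b\}$, replace the segment by the single forced round that lowers $a$ to its final value.
- Otherwise $c$ and $d$ both have bit $e$, so $e<J$. The segment has exactly one round of level $e$. Keep it, and recursively normalize the pieces before and after it. Both pieces involve only levels below $e$.

Given the endpoints, the kept round is specified by $2e+1$ bits. One says which pile moved first, and the others give the lowest $e$ bits of $a$ before and after. For $0\le v<2^J$, let $v_e$ be bit $e$ of $v$, and put

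$$f(v)=\sum_{e:\ v_e=1}(2e+1)\,2^{\,|\{e'>e\,:\ v_{e'}=1\}|}.$$

The recursion branches only at bits of $c\wedge d$. A segment with given endpoints therefore has at most $2^{f(v)}$ normal forms, where $v=(c\wedge d)\bmod 2^J$.

Setting more bits of $v$ can only increase $f(v)$. Charge the first segment to the initial value of $c\bmod 2^J$. Charge each later segment to the new value, modulo $2^J$, of a pile $c$ or $d$ changed by the preceding outer round. Each value is charged at most once per pile. All segments together are thus specified by at most

$$2\sum_{v<2^J}f(v)=2\sum_{e<J}(2e+1)\,2^e\,3^{J-1-e}\le 10\cdot3^J$$

bits, since $\sum_{e\ge0}(2e+1)(2/3)^e=15$.

Put $y=2^J$. There are six choices for $\{a,b\}$, at most $G^2$ for $t$ and $p$, and at most $2G^{6y-6}$ for the list of outer rounds. The two cases together give at most

$$3G^2+12\,G^{6y-4}\,2^{10\cdot3^J}\le G^{6y}\,2^{10\cdot 3^J}$$

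lines. If $\lambda\ge1$, then $y\le2\lambda$ and $3^J\le3\lambda^{\log3}$, and Lemma 1 gives the stated bound.

If $\lambda=0$, every bit is high. All the rounds in Case 1 are then forced, and Case 2 needs at most one round, also forced. So $p$ ends a line of forced rounds. Fix one such line for each position that has one. The host falls for the line ending at $p$, so $T(s)\le G$. □

### 4.4 Locks in Series

The exponent $\log 3$ is not an artifact of the proof. Two large piles can carry a fresh lock for every other value of a small pile, and the length of each lock depends on the number of 1 bits in that value.

**Lemma 5** *Let $M=2^J-1$ and $x=2^L-1$, with $J\ge2$ and $L\ge3J$. Then*

$$\log T(x,x,M,M)\ \ge\ \tfrac29\,3^J+\tfrac1{12}\,2^JL .$$

**Proof:** Call $u$ a *submask* of $v$ if $u\wedge v=u$. For such $u$ and $v\le M$, define the P-position

$$\langle z,u,v\rangle=\big(z2^J+M-v+u,\ \ z2^J+u,\ \ M,\ \ v\big).$$

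We call $z$ its *block*. With $X=2^{L-J}$, the start is $\langle X-1,M,M\rangle$.

A key now chooses a block for each odd $v$, with $X-1=z_M>z_{M-2}>\dots>z_1\ge0$. For each odd $v$ it prescribes these rounds in block $z=z_v$:

- *Entry* (omitted for $v=M$). From $\langle z,v+1,v+1\rangle$, the opponent lowers $d$ to $v$. The host replies in $b$, giving $\langle z,v,v\rangle$.
- *Descent.* From $\langle z,u,v\rangle$, play passes to $\langle z,u',v\rangle$, where $u'$ is the next smaller submask of $v$. This continues until $u=1$. For each step the key chooses whether the opponent moves in $a$ or in $b$, and the host replies in the other.
- *Exit.* From $\langle z,1,v\rangle$, the opponent lowers $d$ to $v-1$. The host replies in $b$, giving $\langle z,0,v-1\rangle$. When $v=1$, the host makes a mistake instead.

The N-positions in these rounds are the key's gates. Each arises from a move in a column containing all four piles, so it can be reached from only one P-position. At any other N-position with $c=M$ and nim-sum below $2^J$, the host makes the winning move in $c$. Elsewhere it makes a fixed winning move.

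This host is imperfect. A forced round on $a$ and $b$ leads from each exit to the start of the next entry, so an opponent can reach the last gate.

Conversely, a winning opponent must keep $c=M$ until that gate. Each of its moves of level below $J$ must therefore reach a gate. Its other moves begin forced rounds that lower the block and leave $d$ alone. Since $d$ changes only at entries and exits, the opponent must pass all of them. The entry and exit for $v$ lie in the same block, so no change of block occurs between them. The opponent must therefore pass every descent gate as well. For $v=M$, the start plays the part of the entry.

Suppose one opponent defeats the hosts of two keys. The two games coincide as long as every move of level below $J$ reaches a gate of both keys. A move to a gate of only one key would lose the other game. Hence the keys have the same gates and are equal.

It remains to count keys. If $v$ has $w$ bits equal to 1, its descent has $2^w-2$ steps. Summing over odd $v$ gives $2\cdot3^{J-1}-2^J\ge\frac29 3^J$ binary choices. The blocks can be chosen in

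$$\binom{X-1}{2^{J-1}-1}\ \ge\ \big(2^{L-2J}\big)^{2^{J-1}-1}\ \ge\ 2^{\,2^JL/12}$$

ways. □

Lemmas 1 through 5 combine to give the main result.

**Theorem 6** *Let $s$ be a P-position with at most four piles, and let hosts be tables.*

1. *If $\lambda=0$, and in particular if there are at most three nonempty piles, then $T(s)\le G$.*
2. *If $\lambda\ge4$, then*
$$(\lambda/4-2)\log3\ \le\ \log T(s)\ \le\ 30\,\lambda^{\log3}+12\,\lambda\log G .$$
*The upper bound holds for every $\lambda\ge1$.*
3. *Both bounds are attained up to constant factors. For $s=(n,n,n,n)$ and $n\to\infty$, we have $\log T(s)=\Theta(\lambda)=\Theta(n)$. For the positions of Lemma 5, $\log T(s)=\Theta(\lambda^{\log3}+\lambda\log G)$.*

*For $s=(n,n,n,n)$ with $n+1$ a power of two, the order $2^{\Theta(n)}$ is unchanged if hosts and parasites are both restricted to evaluation functions.*

For part 3, note that $(n,n,n,n)$ has $\lambda=n$ and $S=4n$. The positions of Lemma 5 have $\lambda=M$ and $\log G=2L+2J$.

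### 4.5 Drift

A teaching set is chosen in advance, whereas evolving parasites respond to their results. As long as they keep losing, this gives them no advantage.

**Lemma 7** *Let $M=2^J-1\ge3$. Consider any randomized procedure that plays $Q$ games from $(M,M,M,M)$ against an unknown host, and learns only who won each game. For some imperfect evaluation function, it wins a game with probability at most $Q/(2\cdot3^{M-1}-2)$.*

**Proof:** Fix the procedure's random choices, including any made during games. Until its first win, it uses a sequence of opponents that does not depend on the host. Each defeats at most one host of Lemma 2. Averaging over those hosts and over the random choices gives the bound. □

Now allow $k$ piles and $S\ge2$ stones, with either side moving first. A *mutant* of a table is obtained by replacing each entry, independently with probability $\mu=1/(8S)$, by a uniformly random legal move. Given a host $\sigma$, let $W(\tau)$ be the probability that a fresh mutant of the parasite $\tau$ defeats a fresh mutant of $\sigma$. Put

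$$\rho=(8S^2)^{-(k+1)},\qquad \varepsilon=\rho/(2S).$$

The *hill climber* starts from any table $\tau$. In each pass it estimates $W$ to within $\varepsilon/8$, by repeated games, for $\tau$ and for every table differing from $\tau$ in one entry. It adopts a neighbor whose estimate exceeds that of $\tau$ by at least $\varepsilon/2$, and stops if there is none. It needs to know only the legal moves and the outcomes.

**Theorem 8** *Let $\sigma$ be any table that some opponent defeats. With probability at least $1-\delta$, the hill climber stops after $S^{O(k)}\log(2/\delta)$ games at a table that defeats $\sigma$ itself.*

**Proof:** When the estimates are accurate, each accepted change raises $W$ by at least $\varepsilon/4$. There are then at most $4/\varepsilon+1$ passes, each with at most $GS+1$ estimates. By Hoeffding's inequality, $O(\varepsilon^{-2}\log(GS/\varepsilon\delta))$ games per estimate make all of them accurate with probability $1-\delta$. Since $G\le(S+1)^k$, the total is as claimed. At the final table $\tau$, no single change raises $W$ by more than $\varepsilon$.

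No position occurs twice in a game, so the mutations met during play are independent. Let $P_\tau(q)$ be the probability that play between mutants reaches $q$ with the parasite to move. Let $V(r)$ be the parasite's probability of winning from $r$ with the host to move. Changing the entry of $\tau$ at $q$ to the move $r$ changes $W$ by

$$P_\tau(q)\,A(q,r),\qquad\text{where } A(q,r)=(1-\mu)\big(V(r)-V(\tau(q))\big).$$

Suppose $q$ can occur with the parasite to move, and differs from the start in $j$ piles. It can then occur with the parasite to move after $j$ or $j+1$ moves. To arrange this, lower each pile directly, and split one move in two if parity requires it. Mutation makes any specified move with probability at least $\mu/S$, so $P_\tau(q)\ge\rho$. Hence $A(q,r)\le\varepsilon/\rho$ for every such $q$ and every $r$.

Let $\tau^*$ be a table that defeats $\sigma$. Change $\tau$ into $\tau^*$ one entry at a time, in decreasing order of the number of stones. When the entry at $q$ is changed, earlier play follows $\tau^*$ and later play follows $\tau$. A game has at most $S$ moves, so

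$$W(\tau^*)-W(\tau)=\sum_q P_{\tau^*}(q)\,A(q,\tau^*(q))\le S\varepsilon/\rho=\tfrac12 .$$

A game between mutants repeats the game between their originals with probability at least $1-\mu S=7/8$. Thus $W(\tau^*)\ge7/8$, and so $W(\tau)\ge3/8$. If $\tau$ lost to $\sigma$, we would have $W(\tau)\le1/8$. □

## 5 Interpretation

### 5.1 Three Piles and Four

Rosin and Belew (1996b) report that 200000 random parasites did not force perfect play in the three-pile game $(3,4,5)$. Its only winning opening leads to $(1,4,5)$, which has 60 positions. The proof of Lemma 4 uses at most one parasite for each N-position among these. With one more to punish a wrong opening, at most 60 parasites in their representation form a teaching set. Here the only difficulty is finding them.

With four piles there may be no small set to find. From $(M,M,M,M+1)$, where $M=2^J-1$, the only winning opening leads to $(M,M,M,M)$. Lemma 2 therefore applies to first-player evaluation functions. A teaching set for $(7,7,7,8)$ needs at least 1456 parasites, more than their Nim population of 500. One for $(15,15,15,16)$ needs at least 9,565,936, although the genome has fewer than 70,000 bits.

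For table hosts this behavior is typical. Choose a four-pile P-position uniformly, with all piles below $2^L$. Its columns are independent, and each contains all four piles with probability $1/8$. So $\lambda\ge2^{L-r}$ with probability at least $1-(7/8)^r$. For fixed $r$ and large $L$, Lemmas 1 and 3 then give $\log T=\Theta(2^L)$.

### 5.2 Testing Without a Teaching Set

Lemma 7 supports the view that, without a small teaching set, perfect hosts cannot be told from imperfect ones by their results. Theorem 8 shows that this conclusion depends on testing each host in isolation. For a fixed number of piles, one can run the hill climber and then play its output against the original host. This tests a table for perfection, with high probability, in polynomially many games.

Mutating the parasites alone would not suffice, since Lemma 7 already allows that. The gain comes from variation among the hosts, which is the mechanism Rosin and Belew proposed for their drift experiment.

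### 5.3 Limitations

The bounds do not determine the smallest teaching set for their particular start $(3,4,5,4)$, whose winning openings have $\lambda\le3$. Lemmas 3 and 5 concern tables. For evaluation functions we have proved a lower bound only for the family in Lemma 2. Theorem 8 uses independent mutants of a fixed host and a polynomial of high degree, and it is not a runtime bound for their genetic algorithm. We have not classified positions with five or more piles.

## 6 Conclusion

For table strategies in Nim with at most four piles, the size of a teaching set is controlled by whether two disjoint pairs of piles each share a high bit. If no two such pairs share any bits, the opponent can force play to every flaw, and one parasite per position suffices. When both pairs share high bits, the host can hide a single mistake behind a long combination lock, and exponentially many parasites are needed.

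Large teaching sets need not make testing hopeless. Mutation occasionally opens the gates of a lock, and the resulting wins guide a hill climber to a parasite that defeats the unmutated host.

## References

Benford, A., & Lehre, P.K. (2024). A general upper bound for the runtime of a coevolutionary algorithm on impartial combinatorial games. arXiv:2409.04177.

Bouton, C.L. (1901). Nim, a game with a complete mathematical theory. *Annals of Mathematics* 3.

de Jong, E.D., & Pollack, J.B. (2004). Ideal evaluation from coevolution. *Evolutionary Computation* 12:2.

Goldman, S.A., & Kearns, M.J. (1991). On the complexity of teaching. *Proceedings of the Fourth Annual Workshop on Computational Learning Theory.* Morgan Kaufmann.

Kakade, S., & Langford, J. (2002). Approximately optimal approximate reinforcement learning. *Proceedings of the Nineteenth International Conference on Machine Learning.* Morgan Kaufmann.

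Moore, E.F. (1956). Gedanken-experiments on sequential machines. *Automata Studies.* Princeton University Press.

Rosin, C.D., & Belew, R.K. (1996a). A competitive approach to game learning. *Proceedings of the Ninth Annual ACM Workshop on Computational Learning Theory.* ACM.

Rosin, C.D., & Belew, R.K. (1996b). *New methods for competitive coevolution* (Technical Report CS96-491). University of California, San Diego.

Zhou, B., & Riis, S. (2022). Impartial games: a challenge for reinforcement learning. arXiv:2205.12787.
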